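# Multiple Imputations Particle Filters in the Many-Particle Limit: A Near-Square-Root Law for Noisy Sensors at Typical Missing Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multiple imputations particle filter (MIPF) replaces missing measurements by $M$ random draws and averages the resulting complete-data updates. We study how $M$ must grow with the time horizon $T$, in the limit of many particles. The state dynamics are arbitrary: no mixing, smoothness or dimension assumption is made. The sensors that can fail have bounded likelihood ratios and lose measurements independently at a common rate. We show that the error in the posterior mean of any fixed bounded function, averaged over missing rates bounded away from one, is $O(M^{-1/2}+\sqrt{T\log M}/M)$. A lower bound matches this up to the factor $\sqrt{\log M}$. Thus, at typical rates and in the worst case over models, about $\sqrt T$ imputations are necessary and sufficient. At every rate in the same range, $T^{3/4+o(1)}$ imputations suffice. For data-dependent test functions, exceptional rates can require order $T^{2/3}$. If losses follow a deterministic schedule, the worst-case requirement is of order $T$.**

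***Index Terms*—Particle filter, missing data, number of imputations, non-linear state estimation, mutual information.**

## I. Introduction

Non-linear state estimation seeks the posterior law of a hidden process from noisy measurements, and particle filters [1] approximate this law by simulation. In sensor networks, some measurements never arrive. The MIPF of Zhang *et al.* [2], which builds on [3]–[5], handles this while keeping the complete-data update. It draws $M$ replacements from its own predictive law, updates once with each, and averages.

The analysis in [2] extends [6] and concerns iterated limits at a fixed time, without a rate. The roles of $M$ and of the missing rate are examined there by simulation. This leaves the main design question open: how many imputations does a run of length $T$ need? The difficulty is that imputation errors stay in the filter and affect all later imputations.

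One approach is to borrow rules from static problems. The rules of multiple imputation [4], [7] concern a single analysis of a fixed data set. Simulated maximum likelihood is efficient when the number of draws grows faster than the square root of the sample size [8]. That result rests on a Taylor expansion in a regular parametric model.

Another approach is to use the stability of the filter. Time-uniform results for particle methods are known under strong mixing [9], for time averages under ergodicity [10], and for asymptotic variances under local Doeblin conditions [11]. Recent work treats general local perturbations [12] and non-compact spaces [13]. These results need the model to forget its past, so they do not cover general systems with static parameters or permanent memory.

Without forgetting, one can add up relative entropy errors, in the manner of [14]. This shows that $M\gg T$ suffices. Such an argument cannot go further, since for $M=o(T)$ the computed law of the trajectory can be asymptotically singular to the exact one.

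In this paper, we show that posterior expectations are nevertheless accurate with far fewer imputations. We take the number of particles to infinity, allow arbitrary dynamics, and assume that the unreliable sensors have bounded likelihood ratios. The table summarizes the results for bounded, possibly data-dependent test functions. Missing rates are bounded away from one, and also from zero in the lower bounds.

| Losses | Sufficient for every model | Insufficient for some model |
|---|---|---|
| Independent, most rates | $M\gg\sqrt{T\log T}$ | $M=O(\sqrt T)$ |
| Independent, every rate | $M\gg T^{3/4}\sqrt{\log T}$ | $M\le cT^{2/3}$ |
| Deterministic schedule | $M\gg T$ | $M=o(T)$ |

The first row is the main result. The small set of excluded rates may depend on the model, on $T$ and on $M$, and the second row shows that it cannot be removed. Gaussian sensors with bounded measurement functions are covered at the cost of an arbitrarily small increase in the exponents.

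The proof shows that the MIPF is close to an exact Bayes filter for a different experiment, in which each missing value is hidden among $M-1$ decoys. Hiding a true value among decoys is familiar from data association [15] and particle MCMC [16]. We also use comparison with an erasure channel [17], the decorrelation idea of the pinning lemma [18], and an exponential martingale inequality from [19]. The versions we need are proved below. The new steps are a tilt of the decoys that cancels the first-order discrepancy between the two experiments, and a multiscale hold-out argument that removes this tilt.

This paper is organized as follows. Section II formulates the problem and Section III describes the filter. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

### Notation

| Symbol | Meaning |
|---|---|
| $T,\ M,\ N$ | horizon, number of imputations, number of particles |
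| $K$ | number of unreliable sensors |
| $p,\ q=1-p$ | availability rate, missing rate |
| $X_t$ | hidden state, with $X=X_{1:T}$ |
| $Y_t,\ Z_t$ | available and missing data, with $Y=Y_{1:T}$ |
| $\phi_t,\ L_t$ | imputing density, list of imputations |
| $\Pi_t,\ \Pi_t^M$ | exact and imputation-based laws of $X_{1:t}$ |
| $D,\ I,\ \mathrm{TV}$ | relative entropy, mutual information, total variation distance |

## II. Problem Formulation

Let $X_t$ be a Markov chain on standard Borel spaces, with arbitrary time-varying transitions. It is observed by $K$ unreliable sensors, with outputs $U_t=(U_{t,1},\dots,U_{t,K})$. We also allow a reliable sensor, whose output $A_t$ is never lost. Given $X$, all measurements are independent, and those at time $t$ have densities that depend only on $X_t$.

The reliable sensor is otherwise arbitrary. For the density $g_{t,k}$ of $U_{t,k}$, we assume

$$g_{t,k}(u|x)\le b\,g_{t,k}(u|x')\qquad\text{for all }t,k,u,x,x'. \tag{1}$$

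This holds, for example, for uniformly bounded measurement functions with additive Laplace or Student noise.

Let $R_t\subset\{1,\dots,K\}$ be the set of sensors that report at time $t$, which we call the pattern. Unless stated otherwise, each sensor reports with probability $p$, independently of everything else. This is the missing completely at random case simulated in [2]. The available data are $Y_t=(A_t,R_t,(U_{t,k})_{k\in R_t})$, and $Z_t$ consists of the other entries of $U_t$.

We take the law of each unreliable sensor at one fixed state as its reference measure. Write $g_t(z|x)$ for the density of any subvector of $U_t$, and $\|\cdot\|$ for the $L^2$ norm under the product reference measure. A *mixture* is a density $\int g_t(\cdot|x)\nu(dx)$, where $\nu$ is a probability measure. With $B=b^K$, any two mixtures satisfy

$$B^{-1}\le\alpha,\beta\le B,\qquad \frac{\|\alpha-\beta\|^2}{2B}\le D(\alpha\|\beta)\le B\|\alpha-\beta\|^2. \tag{2}$$

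## III. Multiple Imputations Particle Filter

### A. The Imputation Recursion

Extend $\Pi_{t-1}^M$ by the state transition and condition on $Y_t$. Call the result $\widetilde\Pi_t$. Draw $L_t=(Z_t^1,\dots,Z_t^M)$ independently from

$$\phi_t(z)=\int g_t(z|x_t)\,\widetilde\Pi_t(dx).$$

Averaging the $M$ complete-data posteriors gives

$$\Pi_t^M(dx)=w_t(x_t)\,\widetilde\Pi_t(dx),\qquad w_t(x_t)=\frac1M\sum_{j=1}^M\frac{g_t(Z_t^j|x_t)}{\phi_t(Z_t^j)}. \tag{3}$$

If nothing is missing, $w_t=1$. This is the update of [2, Sec. IV], applied recursively and with exact integrals. By induction,

$$\Pi_T^M(dx)\propto\Pi_T(dx)\prod_{t\le T}w_t(x_t). \tag{4}$$

The exact filter simply omits the factors $w_t$, so they represent the price of imputing. For a measurable test function $f(x,y)\in[0,1]$, define

$$e(f,p)=\mathbb E\big|\Pi_T^M f(\cdot,Y)-\Pi_Tf(\cdot,Y)\big|,\qquad \mathcal E(p)=\sup_f e(f,p).$$

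The expectation is over the data and the imputations. We call $f$ *fixed* if it does not depend on $y$.

### B. Finitely Many Particles

The MIPF replaces the predicted law at each step by the empirical law of $N$ independent draws from it. These particles may be shared by all imputations or drawn afresh for each. Let $e^N(f,p)$ be its error.

*Proposition 1:* Assume (1), and suppose that the likelihood of each value of $A_t$ is bounded in the state. For a given model and given $p,M,T$, we have $\sup_f|e^N(f,p)-e(f,p)|\to0$ as $N\to\infty$.

*Proof:* Fix $Y$, draw the imputations from the exact recursion (3), and feed them to the particle system. Consider the supremum over $|f|\le1$ of the expected particle error, given $Y$ and these imputations. Sampling adds at most $N^{-1/2}$ to it. A Bayes update of a law $\nu$ with likelihood $G$ multiplies it by at most $2\sup G/\nu(G)$. By (1) and (4), these factors are bounded by an almost surely finite function of $Y$.

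All errors up to time $T$ are therefore at most $C(Y)N^{-1/2}$. The same holds for the expected $L^1$ distance between $\phi_t$ and its particle version. Letting the particle system draw its own imputations thus changes the joint law of particles and imputations by at most $MT\,C(Y)N^{-1/2}$ in total variation. Dominated convergence over $Y$ completes the proof. ∎

The rest of the paper concerns $\Pi_T^M$. We make no claim that a small $N$ suffices.

## IV. MIPF Convergence Analysis

Fix $p_0\in(0,1)$ and let $p\in[p_0,1]$. Put $\varepsilon=1/M$ and $h=p_0^K$. In this section, $c$, $C$ and the constants in $O(\cdot)$ depend only on $K,p_0,b$. They arise from finitely many uses of (2), and $C$ and $1/c$ are bounded by polynomials in $b$. Since errors are at most one, we may assume $M\ge C$, and in particular $M\ge B^2$.

### A. Probability Space Formulation

We embed the data in a family in which complete records are revealed gradually. Let $\rho_p$ be the law of $R_t$. For $s\ge-h$, let $\rho_{p,s}$ give mass $e^{-s}\rho_p(R)$ to each incomplete pattern $R$, and the remaining mass to the complete pattern. This is a probability law, because $e^h(1-p^K)\le1$.

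*Lemma 1:* Let $\Psi(R_1,\dots,R_T)\in[0,1]$ be increasing in each pattern, and let $\bar\Psi(p,s)$ be its mean under $\rho_{p,s}^{\otimes T}$. For $0<s\le h$,

$$\int_{p_0}^1[\bar\Psi(p,s)-\bar\Psi(p,-s)]\,dp\le Cs,\qquad \bar\Psi(p,s)-\bar\Psi(p,-s)\le Cs\sqrt T.$$

*Proof:* For $|s|\le h$, direct calculation gives $\chi^2(\rho_{p,s}\|\rho_p)\le Cs^2$. The second bound follows from Pinsker's inequality.

For the first, we compare the two parameters in the manner of [20]. Let $\mathcal D$ be a decreasing family of incomplete patterns. If $R\in\mathcal D$, then for some $k$ the set $R\cup\{1,\dots,k-1\}$ lies in $\mathcal D$ and $R\cup\{1,\dots,k\}$ does not. Call $k$ pivotal if its status determines membership in $\mathcal D$. Then, by Russo's formula,

$$\rho_p(\mathcal D)\le p^{1-K}\sum_k\rho_p(k\text{ is pivotal})=-p^{1-K}\frac{d}{dp}\rho_p(\mathcal D).$$

Put $\kappa=(p_0/2)^{1-K}$, and set $\rho_p=\rho_1$ for $p>1$. If $\kappa s\le p_0/2$, integration gives

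$$\rho_{p+\kappa s}(\mathcal D)\le\rho_{p,s}(\mathcal D),\qquad \rho_{p-\kappa s}(\mathcal D)\ge\rho_{p,-s}(\mathcal D).$$

By stochastic domination, the integrand is at most $\bar\Psi(p+\kappa s,0)-\bar\Psi(p-\kappa s,0)$, whose integral is at most $2\kappa s$. For larger $s$ the bound is trivial. ∎

Independently of the states and measurements, draw patterns $R_t^\circ\sim\rho_{p,-h}$ and clocks $\tau_t$, where the $\tau_t+h$ are standard exponential. All these variables are independent. At *level* $s$, the pattern at time $t$ is complete if $\tau_t\le s$, and equals $R_t^\circ$ otherwise. Its law is $\rho_{p,s}$. Write $Y(s)$ for the data at level $s$, and realize $Y$ as $Y(0)$.

Let $O_t$ be the data at time $t$ under the pattern $R_t^\circ$. In this section, $Z_t$ denotes the entries of $U_t$ outside $R_t^\circ$. They are missing exactly when $t\in\mathcal T=\{t:\tau_t>0\}$. An empty vector is treated as a constant with density one. Let $\mathcal G_s$ be generated by all the $O_t$ and by the pairs $(\tau_t,Z_t)$ with $\tau_t\le s$. The law of $X$ given $\mathcal G_0$ is $\Pi_T$.

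Let $m_t^s$ be the density of $Z_t$ given $(O_t,Y_{\ne t}(s))$, and let $\eta_t^s$ be its density given $(O_t,Y_{<t}(s))$. Both are $\mathcal G_s$-measurable mixtures. On $\{\tau_t>s\}$, $m_t^s$ is the density of $Z_t$ given $\mathcal G_s$. Define

$$r_t^s=\frac{m_t^s}{\eta_t^s},\qquad v(s)=\sum_t\big[I(U_t;A_t,Y_{\ne t}(s))+I(U_t;A_t,Y_{<t}(s))\big],$$

and $\omega(s)=v(s)-v(-s)$. For fixed patterns, each information lies in $[0,\log B]$ and increases with the patterns. Lemma 1 gives

$$\int_{p_0}^1\omega(s)\,dp\le CTs,\qquad \omega(s)\le CT^{3/2}s\qquad(0<s\le h). \tag{5}$$

For $s<s'$, the chain rule gives

$$\mathbb ED(m_t^{s'}\|m_t^s)=I(Z_t;Y_{\ne t}(s')|O_t,Y_{\ne t}(s))\le I(U_t;Y_{\ne t}(s')|A_t,Y_{\ne t}(s)).$$

The right side is the increment of the corresponding term of $v$. The same argument applies to $\eta_t$. With (2), we obtain

$$\sum_t\mathbb ED(m_t^{s'}\|m_t^s)\le v(s')-v(s),\qquad \sum_t\mathbb E\|r_t^{s'}-r_t^s\|^2\le C[v(s')-v(s)]. \tag{6}$$

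### B. Accuracy of the Imputing Function

For every $t$, let $\phi_t$ be the density of $Z_t$ predicted by the imputation filter after conditioning on $O_t$. For $t\in\mathcal T$, this is the imputing density.

*Lemma 2:* We have

$$\mathbb ED(\Pi_T\|\Pi_T^M)+(1-e^{-h})\sum_t\mathbb ED(\eta_t^0\|\phi_t)\le C\varepsilon T.$$

The bound on the first term also holds for every deterministic sequence of patterns.

*Proof:* At any stage of the recursion, let $\zeta$ be the exact posterior mean of the product of the factors $w_t$ created so far. Its initial value is one. It is affected by three operations:

- Conditioning on $O_t$ is a martingale step for $\zeta$, so it does not increase $\mathbb E\log\zeta$.
- If $\tau_t\le0$, conditioning on $Z_t$ multiplies $\zeta$ by $\phi_t(Z_t)/\eta_t^0(Z_t)$. The conditional mean of the logarithm of this factor is $-D(\eta_t^0\|\phi_t)$.
- If $\tau_t>0$, imputing multiplies $\zeta$ by $\widetilde\Pi_t(w_t)=1$.

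The clock $\tau_t$ is independent of $O_t$ and of the past. Hence the final value satisfies

$$\mathbb E\log\zeta\le-(1-e^{-h})\sum_t\mathbb ED(\eta_t^0\|\phi_t).$$

By (4), $D(\Pi_T\|\Pi_T^M)=\log\zeta-\sum_t\Pi_T(\log w_t)$. Given $Y$ and the earlier imputations, $w_t(x)$ has mean one and variance at most $C\varepsilon$, and $w_t(x)\ge c$. Since $\log w\ge(w-1)-(w-1)^2/w$, the conditional mean of $\log w_t(x)$ is at least $-C\varepsilon$. This proves the first claim. For deterministic patterns, the martingale step alone gives $\mathbb E\log\zeta\le0$. ∎

### C. Imputations as a Noisy Measurement

Let $J$ be the largest integer with $2^J\le c_1M$, where $c_1$ is a small constant chosen below. We may assume $J\ge0$. Put

$$s_j=h2^{-j},\qquad r_t=r_t^{-s_J},\qquad \Theta=\varepsilon^2\Big[T+\sum_{j=0}^J2^j\omega(s_j)\Big].$$

Define the decoy density

$$d_t=\frac{\phi_te^{-\varepsilon r_t}}{\phi_t(e^{-\varepsilon r_t})},$$

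which lies between $1/(eB)$ and $eB$. Let $\mathcal C_t$ be the channel that puts its input at a uniform position in a list of length $M$, and fills the other positions independently from $d_t$.

Given $\mathcal G_0$, we compare three ways of generating the lists $L=(L_t)_{t\in\mathcal T}$. In each, $\phi_t$ is computed from $Y$ and the earlier lists by (3).

- Under $P_1$, the entries of $L_t$ are independent draws from $\phi_t$. This is the algorithm.
- Under $P_2$, $L_t$ is the output of $\mathcal C_t$ for a fresh input drawn from $m_t^0$.
- Under $P_3$, $L_t$ is the output of $\mathcal C_t$ for the true missing value $Z_t$.

Divergences among these three laws refer to $(\mathcal G_0,L)$.

*Lemma 3:* $D(P_1\|P_2)\le C\Theta$.

*Proof:* Consider one time and drop its index. Put $m=m_t^0$ and $u=m/\phi$. Under $P_2$, the list has density

$$\bar u\prod_jd(z^j),\qquad\text{where }\bar u=\varepsilon\sum_j\frac{m(z^j)}{d(z^j)}.$$

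The conditional divergence is therefore $MD(\phi\|d)-\mathbb E\log\bar u$, with the $z^j$ drawn from $\phi$. All moments in the following expansions are taken under $\phi$. First,

$$MD(\phi\|d)=\tfrac\varepsilon2\operatorname{Var}(r)+O(\varepsilon^2).$$

Next, $m/d=u[1+\varepsilon(r-\phi(r))]+O(\varepsilon^2)$. Since $\bar u$ averages $M$ bounded independent terms,

$$\mathbb E(\bar u-1)=\varepsilon\operatorname{Cov}(u,r)+O(\varepsilon^2),\qquad \mathbb E(\bar u-1)^2=\varepsilon\operatorname{Var}(u)+O(\varepsilon^2).$$

The moments $\mathbb E(\bar u-1)^3$ and $\mathbb E(\bar u-1)^4$ are $O(\varepsilon^2)$, and $\bar u\ge c$. Expanding the logarithm to third order shows that the conditional divergence equals

$$\tfrac\varepsilon2\operatorname{Var}(r-u)+O(\varepsilon^2).$$

By (2), $\operatorname{Var}(r-u)\le C\|r_t^{-s_J}-r_t^0\|^2+CD(\eta_t^0\|\phi_t)$. Sum over $t$ and take expectations under $P_1$. By (6) and Lemma 2, the total is at most $C\varepsilon\omega(s_J)+C\varepsilon^2T$. This is at most $C\Theta$, since $2^J\ge c_1M/2$. ∎

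The next lemma shows that the lists under $P_3$ carry little information about each other or about any one event. Given a test function $f$, let $F\in\{0,1\}$ be drawn with success probability $f(X,Y)$, using fresh randomness.

*Lemma 4:* We have $D(P_3\|P_2)\le C\Theta$. Under $P_3$, for every $s\in(0,h]$,

$$I(F;L|\mathcal G_0)\le C\varepsilon[s^{-1}+\omega(s)]. \tag{7}$$

If $f$ is fixed, then also

$$\int_{p_0}^1I(F;L|\mathcal G_0)\,dp\le C\varepsilon. \tag{8}$$

*Proof:* Let $\alpha,\beta$ be mixtures. Relative to $d_t^{\otimes M}$, the output $\mathcal C_t\alpha$ has density $\varepsilon\sum_j(\alpha/d_t)(z^j)\ge c$, and likewise for $\beta$. The function $(\alpha-\beta)/d_t$ has mean zero under $d_t$. Bounding relative entropy by $\chi^2$ gives

$$D(\mathcal C_t\alpha\|\mathcal C_t\beta)\le C\varepsilon\|\alpha-\beta\|^2\le\delta D(\alpha\|\beta),\qquad \delta=1-e^{-s_J}. \tag{9}$$

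The last step holds for small $c_1$, because the preceding constant does not depend on $c_1$. Once $c_1$ is fixed, $\delta\le s_J\le C\varepsilon$.

Let $V_t^s$ equal $(\tau_t,Z_t)$ if $0<\tau_t\le s$, and an erasure symbol otherwise. Put $V_t=V_t^{s_J}$. Given $\mathcal G_0$, the $V_t$ reveal the missing values independently with probability $\delta$. We claim that

$$I(\Xi;L_{\le t}|\mathcal G_0)\le I(\Xi;V_{\le t}|\mathcal G_0)\qquad\text{for }\Xi=F\text{ or }\Xi=Z_{t+1}. \tag{10}$$

Take $i\le t$ in $\mathcal T$ and condition on $(\mathcal G_0,L_{<i},V_{i+1:t})$. This fixes the channel $\mathcal C_i$. The density of $Z_i$ is a mixture, with or without further conditioning on $\Xi$, because the measurements are independent given $X$. Thus (9) gives, under this conditioning,

$$I(\Xi;L_i)\le\delta I(\Xi;Z_i)=I(\Xi;V_i).$$

Replacing $L_i$ by $V_i$ for $i=t,t-1,\dots,1$ proves (10).

By (6),

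$$\sum_tI(Z_t;V_{<t}^s|\mathcal G_0)\le\sum_t\mathbb ED(m_t^s\|m_t^0)\le\omega(s). \tag{11}$$

The chain rule and (9)–(11) now give

$$D(P_3\|P_2)\le\delta\sum_tI(Z_t;L_{<t}|\mathcal G_0)\le\delta\omega(s_J)\le C\Theta.$$

For $s\ge s_J$, $V_t$ is a function of $V_t^s$. Hence

$$\begin{aligned}I(F;V|\mathcal G_0)&=\delta\sum_tI(F;Z_t|\mathcal G_0,V_{<t})\le\delta\sum_tI(Z_t;F,V_{<t}^s|\mathcal G_0)\\&=\delta\Big[\sum_tI(Z_t;V_{<t}^s|\mathcal G_0)+\frac{I(F;V^s|\mathcal G_0)}{1-e^{-s}}\Big].\end{aligned}$$

The last information is at most $\log2$, so (10) and (11) give (7). For $s<s_J$, (7) is trivial.

If $f$ is fixed, then $I(F;V|\mathcal G_0)=I(F;Y(s_J))-I(F;Y(0))$. Lemma 1 and (10) give (8). ∎

### D. Removal of the Tilt

The posterior under $P_3$ uses the weights $1/d_t$, whereas (3) uses $1/\phi_t$. To account for this, put

$$H=\sum_{t\in\mathcal T}r_t(Z_t),\qquad \frac{dP_4}{dP_3}=\frac{e^{-\varepsilon H}}{\mathbb E[e^{-\varepsilon H}|\mathcal G_0]},$$

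where both laws now include $X$ and the missing values. Under $P_4$, the law of $(X,L)$ given $\mathcal G_0$ is proportional to

$$\Pi_T(dx)\prod_{t\in\mathcal T}\Big[\varepsilon\sum_jg_t(z_t^j|x_t)e^{-\varepsilon r_t(z_t^j)}\prod_{i\ne j}d_t(z_t^i)\Big].$$

Since $e^{-\varepsilon r_t}/d_t\propto1/\phi_t$, each bracket is proportional to $w_t(x_t)$ as a function of $x$. By (4),

$$P_4(X\in\cdot\,|\mathcal G_0,L)=\Pi_T^M. \tag{12}$$

The exponent $\varepsilon H$ can be of order $T/M$, which is large in our regime. However, $H$ can be estimated from the available data, so it varies little given $\mathcal G_0$.

*Lemma 5:* $\mathrm{TV}(P_3,P_4)\le C\sqrt\Theta$.

*Proof:* We estimate each change in $r_t^s$ from the records revealed just after that change. Put $\sigma_j=-s_j$ for $0\le j\le J$, and $\sigma_{J+1}=0$. Define

$$n_{t,j}=1\{\tau_t>\sigma_j\},\qquad \iota_{t,j}=n_{t,j}-n_{t,j+1},\qquad \pi_j=1-e^{\sigma_j-\sigma_{j+1}},$$

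and $\mu_{t,j}=\iota_{t,j}-\pi_jn_{t,j}$. Then $c2^{-j}\le\pi_j\le C2^{-j}$, and

$$e^{\sigma_{j+1}}n_{t,j+1}-e^{\sigma_j}n_{t,j}=-e^{\sigma_{j+1}}\mu_{t,j}.$$

Let $a_{t,j}=r_t^{\sigma_j}(Z_t)$ and $a_{t,-1}=0$. The sum $\sum_te^{\sigma_j}n_{t,j}a_{t,j-1}$ is zero at $j=0$ and equals $H$ at $j=J+1$. Adding its increments and using $n_{t,j}=(\iota_{t,j}-\mu_{t,j})/\pi_j$, we get

$$H=\widehat H-\sum_{t,j}\beta_{t,j}\mu_{t,j}, \tag{13}$$

where $j$ runs from $0$ to $J$ and

$$\widehat H=\sum_{t,j}e^{\sigma_j}\frac{a_{t,j}-a_{t,j-1}}{\pi_j}\iota_{t,j},\qquad \beta_{t,j}=e^{\sigma_{j+1}}a_{t,j}+e^{\sigma_j}\frac{a_{t,j}-a_{t,j-1}}{\pi_j}.$$

Put $\Gamma=\varepsilon^2\sum_{t,j}\beta_{t,j}^2\iota_{t,j}$. Both $\widehat H$ and $\Gamma$ are $\mathcal G_0$-measurable, because $Z_t$ is available whenever $\iota_{t,j}=1$.

Given $X$, all measurements and $\mathcal G_{\sigma_j}$, the $\beta_{t,j}$ are fixed and the $\iota_{t,j}$ are independent Bernoulli variables with means $\pi_jn_{t,j}$. Also $|\beta_{t,j}|\le C2^J$, with $C$ independent of $c_1$. We choose $c_1$ small enough that $|\varepsilon\beta_{t,j}|\le1/2$.

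For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. As in [19], a Bernoulli variable $\iota$ with mean $\pi$ therefore satisfies

$$\mathbb Ee^{x(\iota-\pi)-x^2\iota}\le e^{-x\pi}(1+x\pi)\le1.$$

Conditioning successively on the levels and using (13), we obtain $\mathbb EG\le1$ for

$$G=\exp\{-\varepsilon(H-\widehat H)-\Gamma\}.$$

Orthogonality of the terms in (13) gives $\varepsilon^2\mathbb E(H-\widehat H)^2\le\mathbb E\Gamma$. Since $dP_4/dP_3=G/\mathbb E[G|\mathcal G_0]$,

$$\mathrm{TV}(P_3,P_4)\le\mathbb E|G-1|\le2\mathbb E(1-G)_+\le2\mathbb E\min\{1,|\log G|\}\le4\sqrt{\mathbb E\Gamma}.$$

Finally, on $\{n_{t,j}=1\}$ the density of $Z_t$ given $\mathcal G_{\sigma_j}$ is at most $B$. Using $\sum_j\pi_j\le C$ and (6),

$$\mathbb E\Gamma\le C\varepsilon^2\Big[T+\sum_{j=1}^J2^j\sum_t\mathbb E\|r_t^{\sigma_j}-r_t^{\sigma_{j-1}}\|^2\Big]\le C\Theta.\qquad\blacksquare$$

### E. Convergence Rates

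*Theorem 1:* Consider any model of Section II that satisfies (1). Let $T\ge1$, $M\ge2$ and $p_0\in(0,1)$. There is a constant $C$, depending only on $K,p_0,b$ and polynomially on $b$, for which the following hold.

(a) With independent losses, every fixed test function satisfies

$$\int_{p_0}^1e(f,p)\,dp\le C\Big[\frac1{\sqrt M}+\frac{\sqrt{T\log M}}M\Big].$$

(b) With independent losses,

$$\int_{p_0}^1\mathcal E(p)\,dp\le C\Big[\Big(\frac{\sqrt T}M\Big)^{1/2}+\frac{\sqrt{T\log M}}M\Big].$$

(c) With independent losses, for every $p\in[p_0,1]$,

$$\mathcal E(p)\le C\Big[\Big(\frac{T^{3/4}}M\Big)^{1/2}+\frac{T^{3/4}\sqrt{\log M}}M\Big].$$

(d) With any deterministic sequence of patterns, the error for every test function is at most $C\sqrt{T/M}$.

*Proof:* Lemmas 3 and 4 and Pinsker's inequality give $\mathrm{TV}(P_1,P_3)\le C\sqrt\Theta$. At this cost, we may compute the error under $P_3$.

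Let $\widehat f=\mathbb E_{P_3}[f|\mathcal G_0,L]$. The mean total variation distance between two conditional laws is at most twice the distance between the joint laws. Hence (12) and Lemma 5 give

$$\mathbb E_{P_3}|\Pi_T^Mf-\widehat f|\le C\sqrt\Theta.$$

Pinsker's inequality gives $\mathbb E_{P_3}|\widehat f-\Pi_Tf|\le\sqrt{I(F;L|\mathcal G_0)}$. Thus

$$e(f,p)\le C\sqrt\Theta+\sqrt{I(F;L|\mathcal G_0)}.$$

By (5),

$$\int_{p_0}^1\Theta\,dp\le C\varepsilon^2T\log M,\qquad \Theta\le C\varepsilon^2T^{3/2}\log M.$$

Part (a) follows from (8) and the Cauchy–Schwarz inequality. The bound (7) does not depend on $f$. With (5), it gives (b) for $s=hT^{-1/2}$ and (c) for $s=hT^{-3/4}$. Part (d) follows from Lemma 2 and Pinsker's inequality. ∎

In particular, suppose that $T\to\infty$ and $M/\sqrt{T\log T}\to\infty$. By (b) and Markov's inequality, $\mathcal E(p)\to0$ outside a set of rates whose measure tends to zero, even if the model changes with $T$.

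*Corollary 1:* Replace (1) by the assumption that $U_{t,k}$ equals $\psi_{t,k}(X_t)$ plus standard Gaussian noise, with $|\psi_{t,k}|\le\bar\psi$. Fix $K,p_0,\bar\psi$ and $\gamma>0$, and let $M\to\infty$. Uniformly over such models with independent losses:

- $\int_{p_0}^1\mathcal E(p)\,dp\to0$ if $M\ge T^{1/2+\gamma}$;
- $\sup_{p\ge p_0}\mathcal E(p)\to0$ if $M\ge T^{3/4+\gamma}$.

*Proof:* Merge all sensor values of modulus above $\bar\psi+2\sqrt{\log(TM)}$ into one symbol. Since $T\le M^2$, Gaussian density and tail estimates show that the new sensors satisfy (1) with $b=\exp O(\sqrt{\log M})$. The constant in Theorem 1 is therefore $M^{o(1)}$.

Couple the original and modified filters until a received or imputed value exceeds the threshold. Until then, their exact posteriors agree, and so do their imputation-based posteriors. There are at most $KTM$ such values, and each exceeds the threshold with probability at most $2(TM)^{-2}$. Apply parts (b) and (c) to the modified model. ∎

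## V. Performance Analysis

We now show that these growth rates reflect actual failures of the filter. All examples have one unreliable sensor. It reports a hidden sign $S_t\in\{-1,1\}$ correctly with probability $3/4$, so $K=1$ and $b=3$.

If $S_t$ is a fresh fair sign, its imputations are independent fair signs. The update then multiplies the filter by $1+\xi_tS_t/2$. Here $\xi_t=U_t$ if the measurement is available, and $\xi_t$ is the mean of the imputations otherwise. In the latter case $\xi_t$ is symmetric with variance $1/M$, and

$$\mathbb E|\xi_t|\ge\frac c{\sqrt M},\qquad \mathbb E\sqrt{1+\xi_t/2}\le1-\frac1{32M}. \tag{14}$$

When all signs are independent, the Hellinger affinity of $\Pi_T$ and $\Pi_T^M$ has mean at most $e^{-qT/(32M)}$. These laws are thus asymptotically singular for fixed $q>0$ and $M=o(T)$, even when Theorem 1 guarantees accurate expectations.

### A. A Four-State Model

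Let $\theta$ be a static parameter, uniform on $\{\theta_0,\theta_1\}=\{1/8,\,1/8+\Delta\}$, where $0<\Delta\le1/8$. At odd times, $S_t$ is a fresh fair sign. At even times, $S_t=S_{t-1}$ with probability $(1+4\theta)/2$. The state is $X_t=(\theta,S_t)$.

*Theorem 2:* Fix $p_0\in(0,1/2)$. The following failures occur in models with at most four states, $K=1$, $b=3$ and no reliable sensor.

(a) There is $c=c(p_0)>0$ such that, for all $T,M$, some model and some fixed test function of $X_T$ satisfy

$$e(f,p)\ge c\min\Big\{1,\frac1{\sqrt M}+\frac{\sqrt T}M\Big\}\qquad\text{for all }p\in[p_0,1-p_0].$$

(b) Let $T\to\infty$ with $M=o(\sqrt T)$. There is a choice of $\Delta=\Delta(T,M)$ such that, for every $p\in[p_0,1-p_0]$ and conditionally on $\theta=\theta_1$,

$$\Pi_T(\theta_1)\to1\quad\text{and}\quad\Pi_T^M(\theta_1)\to0\qquad\text{in probability}.$$

(c) Let exactly the odd measurements be missing, and let $\Delta=1/8$. If $M=o(T)$, then $\Pi_T(\theta_1)=1/2$, whereas $\Pi_T^M(\theta_1)\to0$ in probability.

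*Proof:* Let $\ell$ and $\ell^M$ be the log-odds of $\theta_1$ under the two filters. Consider a pair of times $(2i-1,2i)$ and write $\xi=\xi_{2i-1}$. Given $\theta$, the imputation filter assigns probability $(1+\theta\xi u)/2$ to $U_{2i}=u$. The exact log-odds change only when both measurements are available, and then $\ell^M-\ell$ is unchanged. Two cases remain.

If only the odd measurement is missing, the increment of $\ell^M-\ell$ is

$$\log\frac{1+\theta_1\xi U_{2i}}{1+\theta_0\xi U_{2i}}.$$

Its second moment is at most $2\Delta^2/M$. By symmetry of $\xi$, its mean is

$$\frac12\mathbb E\log\frac{1-\theta_1^2\xi^2}{1-\theta_0^2\xi^2}\le-\frac{\theta_1^2-\theta_0^2}{2M}\le-\frac\Delta{8M}.$$

If the even measurement is missing, let $\bar\theta$ be the filter's current mean of $\theta$. The weight of $\theta$ is multiplied by $1+(\theta-\bar\theta)\chi$, where

$$\chi=\frac1M\sum_j\frac{\xi Z_{2i}^j}{1+\bar\theta\xi Z_{2i}^j}.$$

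This variable has conditional mean zero and variance at most $16/(9M)$, and $|\chi|\le4/3$. The increment therefore has conditional mean at most $2\Delta^2/M$ and second moment at most $3\Delta^2/M$.

The first case has probability $pq\ge p_0/2$. With $n=\lfloor T/2\rfloor$ and $\Delta\le p_0/64$, summing the conditional means gives

$$\ell^M-\ell\le-\frac{p_0n\Delta}{32M}+\mathcal M,\qquad \mathbb E\mathcal M^2\le\frac{3n\Delta^2}M, \tag{15}$$

where $\mathcal M$ is a martingale sum. This holds conditionally on either value of $\theta$. Given $\theta$, the variable $\ell$ is a sum of $n$ independent terms and has variance $O(n\Delta^2)$. Its mean has modulus of order $n\Delta^2$ and is positive under $\theta_1$.

For (a), suppose first that $T\ge CM$ with $C$ large, and take $\Delta=p_0/(64\sqrt n)$. By (15) and Chebyshev's inequality, with probability at least $1/2$ we have $|\ell|\le C$ and $\ell^M-\ell\le-c\sqrt T/M$. This proves the bound for $f=1\{\theta=\theta_1\}$. If $T<CM$, use independent signs and $f=1\{S_T=1\}$. By (14), the error is at least $c/\sqrt M$, which suffices.

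For (b), put $\gamma=(\sqrt T/M)^{1/2}$ and $\Delta=\gamma/\sqrt n$. Then $\gamma\to\infty$ and $\Delta\to0$. Under $\theta_1$, with probability tending to one, $\ell$ is positive and of order $\gamma^2$. By (15), $\ell^M-\ell\le-c\gamma^3+O_P(\gamma)$. Hence $\ell\to\infty$ and $\ell^M\to-\infty$.

For (c), $\ell=0$ and every pair falls in the first case. Thus $\ell^M\le-n/(64M)+O_P(\sqrt{n/M})\to-\infty$. ∎

Part (a) matches Theorem 1(a) up to $\sqrt{\log M}$. Part (c) shows that the square-root law depends on the randomness of the losses. It does not extend to periodic multirate sampling.

### B. Exceptional Missing Rates

The last example consists of many random codes, each operating at its decoding threshold.

*Theorem 3:* For each $p\in(0,1)$, there is $c>0$ with the following property. Whenever $M\le cT^{2/3}$, some finite-state model with $K=1$, $b=3$ and a reliable sensor has $\mathcal E(p)\ge c$.

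*Proof:* Bounded $M$ is covered by Theorem 2(a), so let $M$ be large. Let all signs be independent and fair, and let the state store all signs so far. Put

$$n=\lceil800M/q\rceil,\qquad \kappa_0=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\in(0,\log2),\qquad n_0=\lceil e^{p\kappa_0n}\rceil.$$

Form $\lfloor(T-1)/n\rfloor$ blocks of length $n$ before time $T$. The reliable sensor is silent until time $T$. It then reports, for each block, the true word $S\in\{-1,1\}^n$ at a uniform position among $n_0$ independent uniform decoy words. All imputations are fair signs, and both posteriors factor over blocks.

Within one block, the exact and imputation filters weight a listed word $x$ by $\Lambda(x)$ and $\Lambda(x)W(x)$, respectively, where

$$\Lambda(x)=\prod_{t\text{ available}}(1+x_tU_t/2),\qquad W(x)=\prod_{t\text{ missing}}(1+x_t\xi_t/2).$$

Let $n'$ be the number of available measurements in the block. Consider the event

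$$\mathcal A=\{pn-\sqrt n\le n'\le pn,\quad e^{12}\le\Lambda(S)/n_0\le e^{24}\}.$$

Given $n'$, the variable $\log\Lambda(S)$ is an affine function of a binomial variable, with mean $\kappa_0n'$ and lattice spacing $\log3$. The de Moivre–Laplace theorem gives $P(\mathcal A)\ge c/\sqrt n$.

Condition on the signs, patterns and unreliable measurements, and suppose that $\mathcal A$ holds. For large $n$, each of the following fails with probability at most $0.02$.

1. *No decoy equals $S$.* This holds because $n_02^{-n}\to0$.
2. *The sum of $\Lambda$ over the decoys is at most $e^6n_0$.* This follows from Markov's inequality.
3. *$W(S)\le e^{-36}$.* At least $qn$ measurements are missing, so (14) gives $\mathbb E\sqrt{W(S)}\le e^{-25}$.
4. *The sum of $\Lambda W$ over the decoys is at least $n_0/4$.*

To prove item 4, consider the product probability law $\nu(x)=2^{-n}\Lambda(x)W(x)$. We have $\mathbb E\nu(W)\le e^{n/(4M)}\le C$, so $\nu(W)\le100C$ with probability at least $0.99$. On that event, $\nu(W>n)\le100C/n$. Under $\nu$, the variable $\log\Lambda$ is a sum of $n'$ independent identically distributed terms, with total mean at most $\log n_0$. The central limit theorem gives

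$$\nu(\Lambda W\le e^{-12}n_0)\ge\nu(\Lambda\le e^{-12}n_0/n)-100C/n\ge\tfrac13.$$

The sum of $\Lambda W\,1\{\Lambda W\le e^{-12}n_0\}$ over the decoys then has mean at least $n_0/3$ and variance at most $e^{-12}n_0^2$. Chebyshev's inequality proves item 4.

When all four items hold, the exact posterior probability of $S$ exceeds $0.99$, and its imputation-based probability is below $0.01$. For this block, define

$$e_*=\max_x\mathbb E\big[|\Pi_T^M(x)-\Pi_T(x)|\,\big|\,Y\big].$$

The imputations are independent of $S$ given $Y$, so $\mathbb E[e_*|\mathcal A]\ge0.9$. Hence $P(e_*\ge1/2)\ge c/\sqrt n$.

The values $e_*$ of different blocks are independent, and there are at least $\sqrt n$ blocks when $M\le cT^{2/3}$. With probability bounded away from zero, some block therefore has $e_*\ge1/2$. Take $f(\cdot,Y)$ to be the indicator that the first such block equals its maximizing word. ∎

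## VI. Conclusion

We analyzed the imputation error of the MIPF in the many-particle limit, for arbitrary dynamics and sensors with bounded likelihood ratios. Under independent losses, the worst-case error for a fixed bounded function, averaged over missing rates bounded away from one, is of order $\min\{1,M^{-1/2}+\sqrt T/M\}$, up to a factor $\sqrt{\log M}$. With $o(\sqrt T)$ imputations, the filter can become certain of the wrong state. Under a deterministic schedule, the worst-case requirement rises to order $T$.

We have not determined whether the logarithm is necessary, or where the exponent for the worst missing rate lies between $2/3$ and $3/4$. The results also do not cover data-dependent losses, or Gaussian sensors with unbounded measurement functions, such as the quadratic sensor simulated in [2].
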